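# Bandit Multiclass PAC Learning: A Necessary Logarithm and a Universal Confidence Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far can the sample complexity of bandit classification exceed the bandit DS dimension? For a class of dimension $B$ with at most $R$ labels per instance, the best known realizable bound is $O((B\log^2R+RL)/\varepsilon)$, where $L=\ln(1/\delta)$. We improve both terms and obtain
$$O\big((B\log^{3/2}R+R\min\{B,L\}+L)/\varepsilon\big).$$
The confidence profile that Zhang, Yang and Wang found for one family is therefore the worst possible. This determines the minimax rate over classes of dimension at most $B$, up to constants, whenever $L\ge\log^{3/2}B$. We also show that the logarithms cannot all be removed: explicit classes need $\Omega(B\log R/\varepsilon)$ rounds at constant confidence. On these classes a refined form of our upper bound is tight. In terms of $B$ alone, the optimal exponent of the logarithm remains between $1$ and $3/2$.

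## 1 Introduction

A bandit classifier makes one guess per training instance and is told whether the guess was right. Hanneke, Meng, Moran and Shaeiri (2026a) showed that the bandit DS dimension $B$ governs the number of rounds it needs, up to logarithmic factors. Zhang, Yang and Wang (2026), cited below as ZYW, sharpened both sides of this statement. Let $R$ be the label width and $A\le B$ their anchored dimension, and put $\lambda=\log_2R$ and $L=\ln(1/\delta)$. For $A>0$, $\varepsilon\le1/16$ and $\delta\le1/4$, they proved
$$
\Omega\Big(R+\frac{A+L}{\varepsilon}\Big)\le m_{\mathcal H}(\varepsilon,\delta)\le O\Big(\frac{B\lambda^2+RL}{\varepsilon}\Big).\tag{1}
$$
They also solved one family in this range. For $n\ge16$ divisible by four, their affine multiplexer has $B=2n-1$, $R=2n$ and
$$
m_{\mathcal H}(\varepsilon,\delta)=\Theta\big((n\min\{n,L\}+L)/\varepsilon\big).\tag{2}
$$

Two questions follow. ZYW ask whether the logarithms in (1) can be removed at constant confidence. One may also ask whether the saturation at $L\approx n$ in (2) depends on the linear structure of the multiplexer. Both answers are negative.

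### 1.1 Main Findings and How They Connect

One more parameter is useful. Let $B_0\le B$ be the version of $B$ in which all coordinates of a witness must have the same multiplicity.

*First show that a logarithm is necessary.* We superimpose many layers of secret labels and hide which layer each instance displays. The resulting classes have $A=B$ and, at constant confidence,
$$
m_{\mathcal H}=\Theta(B\lambda/\varepsilon)=\Theta(B_0\lambda^2/\varepsilon).\tag{3}
$$
Thus the lower bound in (1) is not tight. Moreover, the proof of the upper bound in (1) uses $B$ only through $B_0$. By (3), no argument of that kind can improve on $\lambda^2$.

*Next use unequal multiplicities to improve on $\lambda^2$.* A cascade of shrinking lists loses a true label permanently whenever one stage drops it. Our learner lets dropped labels return. One module shortens lists of all widths under a single error budget. A second moves labels through many widths between two calls to the first.

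*Finally show that the confidence cost always saturates.* A potential that counts label patterns on unlabeled data takes the place of the multiplexer's rank. Together the two algorithms give our main theorem:
$$
m_{\mathcal H}(\varepsilon,\delta)=O\left(\frac{\sqrt{BB_0}\,\lambda^{3/2}+R\min\{B_0,L\}+L}{\varepsilon}\right).\tag{4}
$$
The classes in (3) attain the first term, and the multiplexer attains the other two.

### 1.2 Relation to Earlier Work

The problem goes back to Daniely et al. (2011). The upper bound in (1) refines the ListCascade algorithm of Hanneke et al. (2026a) and is, to our knowledge, the best previous general bound. Hutton, Melrod and Shao (2026) treat arbitrary subset queries. For bandit feedback their upper bound is quadratic in $B$.

Our density inequality is a weighted form of a theorem of Pabbaraju (2026). Its proof follows his counting argument and the spanning lemma of Hanneke et al. (2026b). As in ZYW, leave-one-out bounds are converted into risk bounds by a theorem of Aden-Ali et al. (2023).

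The second module perturbs a leader with artificial examples. This device comes from online learning (Kalai and Vempala, 2005; Rakhlin et al., 2012), and Haghtalab et al. (2022) use a Poisson number of such examples. What is new here is that one potential pays for both lost coverage and list size over adaptively chosen regions.

The saturation algorithm is a variant of bandit halving (Kakade et al., 2008). It handles adaptivity through description length (Dwork et al., 2015), with an index code in the spirit of Harsha et al. (2010). Accuracy is amplified by filtering, as in Schapire (1990). The lower bound uses the induction behind the local lemma of Erdős and Lovász (1975).

*Reading route.* Section 2 fixes notation, and Section 3 gives the lower bound. Sections 4 and 5 describe two learners of constant accuracy, which Section 6 combines into (4). All proofs are in the appendices, indexed in Appendix A.

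## 2 Protocol and Dimension Parameters

The learner knows a nonempty class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ with $\mathcal Y$ finite. The distribution $\mathcal D$ and the target $h^\star\in\mathcal H$ are unknown. Each round presents an independent $x\sim\mathcal D$, and the learner finds out whether its prediction equals $h^\star(x)$. The sample complexity $m_{\mathcal H}(\varepsilon,\delta)$ is the least number of rounds that guarantees error at most $\varepsilon$ with probability at least $1-\delta$, for all $\mathcal D$ and $h^\star$. Learners may be randomized and improper. As in ZYW, computation is unrestricted and measurability is assumed.

An *$i$-line* of a set $W\subseteq\mathcal Y^d$ is a maximal subset whose vectors agree outside coordinate $i$. A *witness* with multiplicities $N_1,\dots,N_d\ge1$ is a nonempty $W\subseteq\mathcal H|_S$, for some $S\in\mathcal X^d$, in which every $i$-line has more than $N_i$ vectors. Its *value* is $\sum_iN_i$.

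- $B$ is the largest value of a witness.
- $B_0$ is the largest value of a witness with equal multiplicities. In terms of the list DS dimensions, $B_0=\max_kk\,\mathrm{DS}_k(\mathcal H)$.
- $A$ is defined like $B$, except that $d\ge2$, zero multiplicities are allowed, and at least one is required.
- $R=\max_x|\{h(x):h\in\mathcal H\}|$.

We assume $R\ge2$ and $B<\infty$, and relabel at each instance so that $\mathcal Y=[R]$. Lemma 10 shows that
$$
R-1\le B_0\le B\le2\lambda B_0.\tag{5}
$$

A *region* is a set $Q\subseteq\mathcal X\times\mathcal Y$. Its list at $x$ is $Q(x)=\{y:(x,y)\in Q\}$, and its *width* is $\max_x|Q(x)|$. Its coverage and mean list size are
$$
P(Q)=\Pr_{x\sim\mathcal D}[h^\star(x)\in Q(x)],\qquad\nu(Q)=\mathbb E_{x\sim\mathcal D}|Q(x)|.
$$
To *skip* a round is to predict arbitrarily and ignore the answer. The letters $c,C$ denote positive universal constants that may change between occurrences.

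## 3 When the Baseline Is Not Attained

### 3.1 Constructing the Layers

Fix a large integer $T$, and put $N=4^T$ and $a=TN$. Identify the field $\mathbb F=\mathbb F_{2^T}$ with $\{0,1\}^T$, and choose distinct $\gamma_1,\dots,\gamma_T\in\mathbb F$. The instances are the $N$ points of $\mathbb F^2$ and one anchor.

Layer $t\in[T]$ divides the points $(\xi,\xi')$ into $2^t$ equal *blocks*, according to the first $t$ bits of $\xi+\gamma_t\xi'$. The $T$ blocks containing a uniform point are pairwise independent. The layers have disjoint alphabets $Y_t$ of sizes $s_t=a2^{-t}$.

A hypothesis of $\mathcal H_T$ chooses a *secret* in $Y_t$ for each block of each layer $t$, and a *selector* $\tau(x)\in[T]$ for each point. The point $x$ *displays* its block in layer $\tau(x)$, and its label is the secret of that block. The anchor always has label $\bot$.

### 3.2 Lower-Bound Module: Keep the Displayed Layer Hidden

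**Theorem 1 (A necessary logarithm).** *For all sufficiently large $T$, the class $\mathcal H_T$ has $A=B\le3Ta$, $B_0\le8a$ and $\lambda=\Theta(T)$. For $0<\varepsilon,\delta\le1/2$,*
$$
m_{\mathcal H_T}(\varepsilon,\delta)\ge cT^2a/\varepsilon.
$$

*Proof: Appendix C.*

Each layer has $a$ candidate secrets in total. A correct candidate is confirmed only at a point that displays that layer, which happens once in $T$ trials. One layer should therefore cost $Ta$ guesses. The proof must rule out a learner that uses solved layers to speed up the others.

## 4 Shrinking Lists While Letting Labels Return

### 4.1 Shorten Lists of Many Widths at Once

**Lemma 2 (Joint shortening).** *Let $(Q_v)$ be finitely many disjoint regions, let $1\le\ell_v\le w$ be integers, and let $\kappa\ge1$ satisfy $\sum_v|Q_v(x)|/\ell_v\le\kappa$ for all $x$. Let $0<\eta\le1$ and $u\ge1$. In $O(\kappa(B+wu)/\eta)$ rounds one can compute regions $\Lambda_v\subseteq Q_v$ of width less than $2\ell_v$ such that, with probability at least $1-e^{-u}$,*
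$$
\sum_vP(Q_v\setminus\Lambda_v)\le\eta.
$$

*Proof: Appendix D.1.*

The dimension is paid once for all the regions. This is where unequal multiplicities enter.

### 4.2 Screen Each Pair Once

Fix a region $\Omega_0$ of width at most $w$ and rates $r,\beta>0$. The module runs for $J$ batches. Before batch $j$, a region $Q_j\subseteq\Omega_{j-1}$ is chosen as any function of the past. Put $\Omega_j=\Omega_{j-1}\setminus Q_j$.

*Draw true examples and decoys.* The batch supplies two fresh, independent Poisson processes. The *true examples* have intensity $rP$ on $Q_j$. The *decoys* have intensity $\beta\nu$ on $\Omega_0$. Every point receives an independent uniform stamp in $[0,1]$.

*Follow the leaders.* At time $s\in[0,1]$, a hypothesis is eligible if it agrees with the true examples of earlier batches and with those stamped before $s$. A decoy of the current batch is active if it lies in $\Omega_j$, or if it lies in $Q_j$ and is stamped after $s$. Let $F_j(s)$ be the largest number of active decoys on the graph of an eligible hypothesis. Let $\Gamma_s$ be the set of pairs in $Q_j$ that lie on the graph of some maximizer. Return
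$$
\Lambda_j=\{z:\ z\in\Gamma_s\text{ for a set of times }s\text{ of measure at least }1/2\}.
$$

**Lemma 3 (Amortized screening).** *Let $b_0\ge\max\{B_0,\beta\}$ and $u\ge1$. With probability at least $1-10Je^{-u}$,*
$$
\sum_{j=1}^J\big[rP(Q_j\setminus\Lambda_j)+\beta\nu(\Lambda_j)\big]\le C\big(\sqrt{\beta b_0}+J\sqrt{\beta wu}+Ju\big).
$$

*Proof: Appendix D.2.*

The first term on the right will dominate, and it does not grow with the number of batches.

### 4.3 Alternate the Two Modules

The input is a region $\Omega$ of width at most $w=2^t$, where $t$ is an integer, together with an integer $M\ge1$ and a number $u\ge1$. Set
$$
\rho=B_0/B,\quad b_0=B_0+wu\lambda^{10},\quad b=b_0/\rho,\quad T=\lfloor t/2\rfloor,\quad K=M\lceil\sqrt{\rho T}\rceil.
$$
Each pair of $\Omega$ has a *level* $v\in\{0,\dots,T\}$, initially $0$, and a *weight* $q_v=2^v/w$. Promotion adds one to the level. Demotion replaces $v$ by $\max\{v-1,0\}$. A pair that reaches level $T$ is *accepted* and never moves again. An unaccepted pair is *pending* if it has never been screened at its current level.

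Each level $v<T$ keeps one copy of the screening module for the whole run, with $\Omega_0=\Omega$, $r_v=bq_v$ and $\beta_v=bq_v^2/T$. There are $K$ epochs. An epoch consists of one shortening step followed by $(M+1)T$ screening batches.

*Shortening step.* Call $x$ *overloaded* if its unaccepted pairs have total weight above $MT$. For $v<T$, let $Q_v$ consist of the pairs of level $v$ at instances that are not overloaded. Apply Lemma 2 with $\ell_v=1/q_v$, $\kappa=MT$ and $\eta=1/M$. Promote the returned pairs, and demote every other unaccepted pair.

*Screening batch.* At each $x$, choose a maximal set of pending pairs of total weight at most one. Play $\mathrm{Poisson}(b)$ rounds. In each, predict a chosen label with probability equal to its weight, and skip with the remaining probability. The positive answers supply the true examples. For each level $v<T$, skip a further $\mathrm{Poisson}(\beta_vw)$ rounds. Each of these yields at most one decoy, taking each label of $\Omega(x)$ with probability $1/w$. Screen the chosen pairs at their levels and promote those returned. All other pairs stay where they are.

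*Output.* Let $\Omega'(x)$ be the set of accepted labels at $x$ if there are at most $2^{\lceil3t/4\rceil}$ of them. Otherwise let it be empty.

**Proposition 4 (Width reduction).** *Suppose that $\lambda$ exceeds a universal constant, $\sqrt\lambda\le t\le\lambda$ and $M\le\lambda$. The procedure can be run within a fixed budget of*
$$
O\big(M^3t\,(\sqrt{BB_0\lambda}+wu\lambda^{11})\big)
$$
*rounds so that $P(\Omega\setminus\Omega')\le C/M$ with probability at least $1-\lambda^6e^{-u}$.*

*Proof: Appendix D.3.*

Iterating the reduction gives the first learner.

**Proposition 5 (Constant accuracy through lists).** *For $L\ge1$, a learner using $O(\sqrt{BB_0}\,\lambda^{3/2}+RL)$ rounds has error at most $1/4$ with probability at least $1-e^{-L}$.*

*Proof: Appendix D.4.*

## 5 A Confidence Cost That Always Saturates

Waiting for positive answers costs a factor $R$ per unit of confidence. The second learner makes its progress on negative answers. Put $n=200B_0$ and $m=\lceil C_1(RB_0+L)\rceil$. Here and below, $C_1$ and $C_2$ are large universal integers.

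*Count patterns on a pool.* Skip $C_2m$ rounds and store their instances $p_1,p_2,\dots$. Let $V\subseteq\mathcal H$ be nonempty, and let $S$ be a set of $n$ pool indices. Define $\pi^V_S(y\mid x)$ as the fraction of patterns in $V|_S$ all of whose extensions in $V$ take the value $y$ at $x$. Let $\pi^V$ be the average of $\pi^V_S$ over all such $S$.

*Guess a label with a short description.* Start from $V=\mathcal H$ and play $m$ rounds. In round $t$, draw independent uniform labels $Y_{t,1},Y_{t,2},\dots$. Let $k_t$ be the least $k$ with
$$
\pi^V(Y_{t,k}\mid x_t)\ge k/(12R).
$$
Predict $Y_{t,k_t}$. On a negative answer, delete from $V$ all hypotheses that give this label to $x_t$. If no such $k$ exists, set $k_t=0$, predict label $1$, and leave $V$ unchanged.

*Vote.* Each round defines a randomized prediction rule on $\mathcal X$. At each $x$, output a label with the largest average probability under these $m$ rules.

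**Proposition 6 (Additive confidence).** *For $L\ge1$, this learner uses $O(RB_0+L)$ rounds and has error at most $1/4$ with probability at least $1-e^{-L}$.*

*Proof: Appendix E.*

A large index $k_t$ is used only when a negative answer would remove many patterns. Hence few version spaces are reachable, and one pool serves for all of them.

## 6 The General Upper Bound and Its Consequences

Playing a fixed predictor reveals which sampled instances it gets wrong. We can therefore learn its error region as a binary concept, and then run the cheaper of our two learners inside that region. Repeating this step gives the main theorem.

**Theorem 7 (All-class upper bound).** *For every class with $R\ge2$ and $B<\infty$, and all $0<\varepsilon<1$ and $0<\delta\le1/4$,*
$$
m_{\mathcal H}(\varepsilon,\delta)=O\left(\frac{\sqrt{BB_0}\,\lambda^{3/2}+R\min\{B_0,L\}+L}{\varepsilon}\right).
$$
*In particular, the bound holds with $B$ in place of $B_0$.*

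*Proof: Appendix F.1.*

**Corollary 8 (Tightness, minimax rate and anchored form).** *Let $0<\varepsilon\le1/16$ and $0<\delta\le1/4$.*

1. *For all sufficiently large $T$,*
$$
\varepsilon\,m_{\mathcal H_T}(\varepsilon,1/4)=\Theta(\sqrt{BB_0}\,\lambda^{3/2})=\Theta(B\lambda)=\Theta(B_0\lambda^2).
$$
2. *For all sufficiently large $d$, with $\Psi=d\min\{d,L\}+L$,*
$$
c\,\frac{d\log d+\Psi}{\varepsilon}\le\sup_{\mathcal H:\,B\le d}m_{\mathcal H}(\varepsilon,\delta)\le C\,\frac{d\log^{3/2}d+\Psi}{\varepsilon}.
$$
*The supremum is thus $\Theta(\Psi/\varepsilon)$ whenever $L\ge\log^{3/2}d$.*
3. *Every class with $1\le A<\infty$ has $m_{\mathcal H}(\varepsilon,1/4)=O\big(R+A\log^{3/2}(A+1)/\varepsilon\big)$.*

*Proof: Appendix F.2.*

## 7 Conclusion

Bandit feedback can cost an unbounded factor more than the bandit DS dimension even at constant confidence, and this factor is $O(\log^{3/2}R)$. At high confidence, no class is harder by more than a constant factor than a multiplexer of comparable dimension.

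The exponent $3/2$ is optimal for the parameter $\sqrt{BB_0}$. We have not determined the optimal exponent for $B$ alone, which lies in $[1,3/2]$. Our confidence bound is also a worst-case statement. A formula for the confidence profile of each individual class remains open.

## Appendix A. Proof Index and External Inputs

| Result | Depends on | Proof |
|---|---|---|
| Theorem 1 | Lemmas 11, 12 | C |
| Lemma 2 | Lemma 9, (E1) | D.1 |
| Lemma 3 | Lemma 10, (P1), (P2) | D.2 |
| Proposition 4 | Lemmas 2, 3 | D.3 |
| Proposition 5 | Lemma 2, Proposition 4 | D.4 |
| Proposition 6 | Lemmas 9, 10 | E |
| Theorem 7 | Propositions 5, 6, (E2), (E3) | F.1 |
| Corollary 8 | Theorems 1, 7, equation (2), (E4) | F.2 |

Besides (2) and standard concentration inequalities, we use four published results.

**(E1)** (Aden-Ali et al., 2023, Theorem 2.1.) Consider a loss in $[0,1]$ and a predictor that is symmetric in its training sample. Suppose its leave-one-out losses sum to at most $D$ on every realizable sample. Train it on the prefixes of lengths $n/4,\dots,n-1$ of an i.i.d. realizable sample, where $4\mid n$. With probability at least $1-\alpha$, the average risk of these predictors is at most $4.82(D+\ln(2/\alpha))/n$.

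**(E2)** (Hanneke, 2016.) A binary class of VC dimension $d$ is realizably learnable to error $\eta$, with failure probability $e^{-u}$, from $O((d+u)/\eta)$ examples, for $u\ge1$.

**(E3)** (Ben-David et al., 1995.) If $\mathcal H\subseteq[R]^{\mathcal X}$ has Natarajan dimension $d$, then for every $f$ the sets $\{x:h(x)\ne f(x)\}$, $h\in\mathcal H$, have VC dimension $O(d\log R)$.

**(E4)** (ZYW.) Every class has $A\le B$. For every realized pair $(x,y)$, the class $\{h\in\mathcal H:h(x)=y\}$ has bandit DS dimension at most $A$ and width at most $A+1$.

## Appendix B. Combinatorial and Probabilistic Tools

### B.1 Density with Unequal Thresholds

**Lemma 9 (Weighted density).** *Let $S\in\mathcal X^n$ and $W\subseteq\mathcal H|_S$, and let $E_i$ be the set of $i$-lines of $W$. For positive integers $\ell_1,\dots,\ell_n$,*
$$
\sum_i\ell_i\sum_{e\in E_i}(|e|-\ell_i)_+\le B|W|.
$$
*If all $\ell_i$ are equal, $B$ may be replaced by $B_0$.*

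*Role.* The weighted form supports Lemma 2. The equal-threshold form, which is Pabbaraju's, supports the pattern counts.

*Proof.* Regard labels as real numbers. Call coordinate $i$ *heavy* in the monomial $y^\alpha$ if $\alpha_i\ge\ell_i$. The *cost* of a monomial is the sum of $\ell_i$ over its heavy coordinates. We first show that monomials of cost at most $B$ span $\mathbb R^W$.

Let $I\subseteq[n]$ satisfy $\sum_{i\in I}\ell_i>B$. Consider the functions $y_i^kg(y_{I\setminus\{i\}})$ on $W|_I$, with $i\in I$, $0\le k<\ell_i$ and $g$ arbitrary. Suppose a nonzero function $\phi$ is orthogonal to all of them. Take $g$ to be the indicator of an $i$-line. By the Vandermonde determinant, the support of $\phi$ meets that line in no points or in more than $\ell_i$ points. The support is then a witness of value above $B$, which is impossible. So these functions span $\mathbb R^{W|_I}$.

Each $g$ is a polynomial, by interpolation. Hence a monomial with heavy set $I$ agrees on $W$ with a combination of monomials whose heavy sets are proper subsets of $I$. Induction on $|I|$ proves the spanning claim.

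Choose a basis of $|W|$ monomials of cost at most $B$. Those in which $i$ is not heavy have degree below $\ell_i$ on every $i$-line. They therefore lie in a space of dimension $\sum_{e\in E_i}\min\{|e|,\ell_i\}$. So $i$ is heavy in at least $\sum_{e\in E_i}(|e|-\ell_i)_+$ basis monomials. Multiply by $\ell_i$ and sum over $i$.

For equal thresholds, the witness above has equal multiplicities, so the same proof works with $B_0$. ∎

### B.2 Counting Patterns

**Lemma 10 (Parameters and growth).** *The inequalities (5) hold. The growth function $\Pi(n)=\max_{S\in\mathcal X^n}|\mathcal H|_S|$ satisfies $\Pi(n)\le2^n\binom{2B_0+n}{n}$. If $G$ is a Poisson process of intensity $\beta\nu$ and $b_0\ge\max\{B_0,\beta\}$, then*
$$
\mathbb E\max_{h\in\mathcal H}\#\{(x,y)\in G:h(x)=y\}\le9\sqrt{\beta b_0}.
$$

*Role.* This bounds the initial potentials in Lemma 3 and Proposition 6.

*Proof.* A single instance with $R$ labels gives $B_0\ge R-1$, and $B_0\le B$ by definition. The projection of a witness onto the coordinates with $N_i\ge k$ is a witness with all multiplicities $k$. There are thus at most $B_0/k$ such coordinates. Summing over $k<R$ gives $B\le B_0(1+\ln R)\le2\lambda B_0$.

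Apply Lemma 9 to $W=\mathcal H|_S$ with $\ell=\lceil2B_0/n\rceil$. It gives $n|W|-n\ell\,\Pi(n-1)\le n|W|/2$. Hence $\Pi(n)\le2\frac{2B_0+n}{n}\Pi(n-1)$, and the growth bound follows from $\Pi(0)=1$.

Let $F$ be the maximum in the last claim. Counting points with multiplicity, $G$ has at least $2^F$ realizable subsets. Since $\binom{2B_0+j}{j}=\sum_i\binom{2B_0}{i}\binom ji$,
$$
\mathbb E2^F\le\sum_j\frac{\beta^j\Pi(j)}{j!}\le e^{2\beta}\sum_i\frac{(4\beta B_0)^i}{(i!)^2}\le e^{2\beta+4\sqrt{\beta B_0}}\le e^{6\sqrt{\beta b_0}}.
$$
Jensen's inequality and $6/\ln2<9$ finish the proof. ∎

### B.3 Two Poisson Estimates

Let $u\ge1$.

**(P1)** Suppose a counting process with unit jumps has final value $N$, and its compensator is continuous with final value $\bar N$. The exponential supermartingale gives $\mathbb E\exp((1-e^{-1})\bar N-N)\le1$. Hence $\bar N\le2(N+u)$, except with probability $e^{-u}$.

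**(P2)** Let $\phi$ be a function of a Poisson process with at most $\mu$ points in expectation. Suppose that adding or replacing one point changes $\phi$ by at most one. Then $|\phi-\mathbb E\phi|\le C(\sqrt{\mu u}+u)$, except with probability $4e^{-u}$. To see this, apply the Poisson tail bound to the number $N$ of points and McDiarmid's inequality given $N$, and use that $\mathbb E[\phi\mid N]$ is 1-Lipschitz in $N$.

## Appendix C. Proofs of the Lower Bound

### C.1 Dimensions of the Layered Class

**Lemma 11.** *The class $\mathcal H_T$ has $A=B\le3Ta$, $B_0\le8a$ and $a/2\le R<a$.*

*Role.* This supplies the parameter claims of Theorem 1.

*Proof.* The width is $\sum_ts_t\in[a/2,a)$. The anchor can be appended to any witness with multiplicity zero, so $A\ge B$. By (E4), equality holds.

Fix a witness. Neither the anchor nor a repeated instance can vary along a line, so its coordinates are distinct points of $\mathbb F^2$. Each vector determines which block every coordinate displays. Choose a vector that maximizes the sum of the alphabet sizes of the distinct displayed blocks. If coordinate $i$ is the only one displaying its block, let $z_i$ be the alphabet size of that block. Otherwise let $z_i=0$.

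Consider the $i$-line through this vector. A block displayed by another coordinate has a fixed secret, so such blocks contribute at most $T$ labels to the line. Any other block displayed at $i$ along the line has alphabet size at most $z_i$, by maximality. The sizes are geometric, so these blocks contribute at most $2z_i$ labels. Thus
$$
N_i\le T+2z_i.
$$
Since $\sum_iz_i\le\sum_t2^ts_t=Ta$, the value is at most $TN+2Ta\le3Ta$.

Now let all multiplicities equal $k$. If $k\le2T$, the value is at most $2TN=2a$. Otherwise every $z_i$ is at least $k/4$. The coordinates then display distinct blocks from layers with $2^t\le4a/k$. There are at most $8a/k$ such blocks, so the value is at most $8a$. ∎

### C.2 Queries with a Budget at Each Point

**Lemma 12.** *Draw all secrets and selectors independently and uniformly. Suppose a deterministic adaptive strategy makes at most $k=\lfloor T^3/1000\rfloor$ equality queries at each point of $\mathbb F^2$. With probability at least $0.76-o(1)$ as $T\to\infty$, it receives a positive answer at no more than $N/4$ points.*

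*Role.* This shows that solved layers give little help with the others.

*Proof.* *Reveal extra information.* To *open* a block is to reveal its secret and the set of points that display it. Let $g(x)$ be the number of unopened blocks containing $x$. Give a block of layer $t$ the size $2^{-t}$, and let $\omega$ be the total size of the open blocks. For uniform $x$ we have $\omega=\mathbb E_x[T-g(x)]$.

A query $(x,y)$ with $y\in Y_t$ *addresses* the block of $x$ in layer $t$. It is *live* as long as that block is unopened and $x$ displays no open block. The answer to any other query is determined by the revealed information. A live query has *mass* $1/(g(x)s_t)$, computed with the current $g$.

After a positive answer to a live query, open the block it addresses. After every query, open one at a time, in a fixed order, any block whose live past queries have total mass above $1/8$, until none remains. Halt the experiment as soon as $\omega>T/8$.

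*Bound the chance of a positive answer.* Condition on everything revealed before a query. Every opening was decided from earlier revealed information. The posterior is therefore obtained as follows. Take the unrevealed secrets to be uniform and each unrevealed selector to be uniform on its $g(x)$ unopened layers, all independently. Then condition on every live past query being negative.

Under the product law, a live query is positive on an event that depends on one secret and one selector. Its probability is the mass of the query. The past events involving any one secret have total probability at most $1/8$. Those involving any one selector have total probability at most $k/s_T\le1/8$.

Let $E$ be an event depending on two variables, and let $\mathcal S$ be a set of past events. We show by induction on $|\mathcal S|$ that
$$
\Pr[E\mid\text{none of }\mathcal S]\le2\Pr[E].
$$
Let $\mathcal S_1\subseteq\mathcal S$ be the events that share a variable with $E$. If there are none, use independence. Otherwise the induction hypothesis shows that, given none of $\mathcal S\setminus\mathcal S_1$, some event of $\mathcal S_1$ occurs with probability at most $2(1/8+1/8)=1/2$. Since $E$ is independent of the events in $\mathcal S\setminus\mathcal S_1$, the claim follows. A new live query is thus positive with probability at most twice its mass.

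*Bound the opened size.* Let $g^*$ be the function $g$ in the last state with $\omega\le T/8$. For uniform $x$, the variable $T-g^*(x)$ is a sum of pairwise independent indicators. Its mean and variance are at most $T/8$. Chebyshev's inequality gives $\Pr_x[g^*(x)<T/2]\le1/T$. Hence, on every execution,
$$
\sum_{\text{queries }(x,y)}\frac1{\max\{g^*(x),1\}}\le\frac{3kN}{T}.\tag{6}
$$
Every query is made, and every opening is decided, in a state with $g\ge g^*$. Live queries also have $g(x)\ge1$.

A block opened because of its mass has size $s_t/a\le(8/a)\sum1/g(x)$, where the sum runs over its live queries. A new live query opens, through a positive answer, an expected size of at most $2^{-t}\cdot2/(g(x)s_t)=2/(ag(x))$. By (6), the final value of $\omega$ satisfies
$$
\mathbb E\omega\le\frac{10}{a}\cdot\frac{3kN}{T}\le0.03\,T.
$$
By Markov's inequality, the experiment is halted with probability at most $0.24$.

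*Count the positive points.* There are fewer than $2^{T+1}$ blocks, and each has at least $2^T$ points. By Chernoff's bound, with probability $1-o(1)$ every block is displayed by at most a $2/T$ fraction of its points. Suppose this holds and the experiment is not halted. Then at most $2\omega N/T\le N/4$ points display open blocks. Every point with a positive answer is among them. ∎

### C.3 Proof of Theorem 1

Lemma 11 gives the parameters. Put mass $1-2\varepsilon$ on the anchor, spread the rest uniformly over $\mathbb F^2$, and draw the target as in Lemma 12.

Suppose the learner uses at most $kN/(8\varepsilon)$ rounds. Each point of $\mathbb F^2$ is visited at most $k/4$ times in expectation. Some point is visited $k$ or more times with probability at most $N(e/4)^k=o(1)$.

Fix the learner's seed and an instance sequence with no such point. Both are independent of the target, and the anchor gives no information. Treat the final classifier as one more query at each point. By Lemma 12, with probability at least $0.76-o(1)$ its error is at least $\frac34\cdot2\varepsilon>\varepsilon$. For large $T$, some fixed target therefore causes failure with probability above $1/2$. Finally, $kN\ge cT^2a$. ∎

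## Appendix D. Proofs for the List Algorithm

### D.1 Proof of Lemma 2

*Collect examples.* Predict each $y\in Q_v(x)$ with probability $1/(\kappa\ell_v)$, and skip with the remaining probability. Record the pair if the answer is positive, and a null example otherwise. The records are i.i.d.

*Orient the lines fractionally.* Given a finite sequence of instances $x_i$ and indices $v_i$, let
$$
W=\{(h(x_i))_i:\ h\in\mathcal H,\ (x_i,h(x_i))\in Q_{v_i}\text{ for all }i\}.
$$
We claim that there are functions $f_i:W\to[0,1]$, each summing to at most $\ell_{v_i}$ on every $i$-line, such that
$$
\sum_i\ell_{v_i}(1-f_i(\mathbf y))\le B\qquad\text{for all }\mathbf y\in W.\tag{7}
$$
By the minimax theorem, it suffices to achieve (7) on average under each distribution $\pi$ on $W$. Let $f_i$ be the indicator of the $\ell_{v_i}$ most likely vectors of each $i$-line, or of the whole line if it is shorter. For $s>0$, put $W_s=\{\mathbf y:\pi(\mathbf y)>s\}$. The sum of the left side of (7) over $W_s$ equals
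$$
\sum_i\ell_{v_i}\sum_{e\in E_i}(|e\cap W_s|-\ell_{v_i})_+,
$$
which is at most $B|W_s|$ by Lemma 9. Integrating over $s$ proves the claim. Take the solution of least Euclidean norm. It is unique, so it commutes with permutations of the coordinates.

*Define the predictor.* Let $Z$ be a training sample and $z=(x,y)\in Q_v$. Apply the construction to the non-null examples of $Z$ followed by $z$, each with the index of its region. Let $f(z;Z)$ be the value of the last function at the resulting label vector, or zero if that vector is not in $W$. The set $W$ is the same for all $y\in Q_v(x)$, so
$$
\sum_{y\in Q_v(x)}f((x,y);Z)\le\ell_v.\tag{8}
$$
Give $z$ the loss $(\ell_v/w)(1-f(z;Z))\in[0,1]$, and give null examples loss zero. Formally, the prediction at $x$ is the vector of these losses. This predictor is symmetric, and by (7) its leave-one-out losses sum to at most $B/w$.

*Pass to the risk.* Play $n$ rounds, and let $\bar f$ be the average of $f$ over the prefixes in (E1). A true pair in $Q_v$ is recorded with probability $1/(\kappa\ell_v)$. So, with probability at least $1-e^{-u}$,
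$$
\frac1{\kappa w}\sum_v\int_{Q_v}(1-\bar f)\,dP\le\frac{4.82\,(B/w+2u)}{n}.
$$
Let $\Lambda_v=\{z\in Q_v:\bar f(z)>1/2\}$. By (8), its width is less than $2\ell_v$. The lost coverage is at most $9.64\,\kappa(B+2wu)/n$. This is at most $\eta$ for a suitable $n=O(\kappa(B+wu)/\eta)$. ∎

### D.2 Proof of Lemma 3

*Charge one batch to the decrease of $F_j$.* Eligible hypotheses and active decoys only disappear as $s$ grows, so $F_j$ is nonincreasing. It is well defined because $h^\star$ is always eligible.

Let $N_1$ count the true examples that lie outside $\Gamma_s$ at their own stamp $s$. Each of them eliminates all maximizers, so $F_j(s+)\le F_j(s)-1$. Let $N_2$ count the decoys in $Q_j$ that lie in $\Gamma_s$ at their own stamp $s$. Such a decoy is active just before $s$ and inactive at $s$, so $F_j(s-)=F_j(s)+1$. The stamps are almost surely distinct, and hence
$$
N_1+N_2\le F_j(0)-F_j(1).
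$$

Condition on the past before the batch. Given the decoys, $\Gamma_s$ depends only on true examples stamped before $s$. The compensator of $N_1$ is therefore
$$
\bar N_1=r\int_0^1P(Q_j\setminus\Gamma_s)\,ds.
$$
Given the true examples and the decoys outside $Q_j$, the set $\Gamma_s$ depends only on decoys stamped after $s$. In reversed time, the compensator of $N_2$ is therefore
$$
\bar N_2=\beta\int_0^1\nu(\Gamma_s)\,ds.
$$
By the definition of $\Lambda_j$ and (P1), except with probability $2e^{-u}$,
$$
rP(Q_j\setminus\Lambda_j)+\beta\nu(\Lambda_j)\le2(\bar N_1+\bar N_2)\le4\big(F_j(0)-F_j(1)\big)+8u.\tag{9}
$$

*Telescope over the batches.* For a collection $G$ of decoys, let $\phi_j(G)$ be the largest number of points of $G\cap\Omega_j$ on the graph of a hypothesis that agrees with the true examples of batches $1,\dots,j$. Then $F_j(1)$ and $F_{j+1}(0)$ are the values of $\phi_j$ on the decoys of batches $j$ and $j+1$ respectively.

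The function $\phi_j$ is determined by the past before batch $j$ and the true examples of batch $j$. It is thus independent of both collections of decoys, and these have the same law. Each has at most $\beta w$ points in expectation. Two applications of (P2) give
$$
F_{j+1}(0)-F_j(1)\le C(\sqrt{\beta wu}+u),
$$
except with probability $8e^{-u}$. Lemma 10 and (P2) also give $F_1(0)\le9\sqrt{\beta b_0}+C(\sqrt{\beta wu}+u)$, except with probability $4e^{-u}$. Sum (9) over $j$ and use $F_J(1)\ge0$. ∎

### D.3 Proof of Proposition 4

*Count the rounds.* By (5), $1/(2\lambda)\le\rho\le1$. Hence $K=O(M\sqrt{\rho\lambda})$, and the number of batches $J=K(M+1)T$ is at most $\lambda^4$.

Since $q_v^2\le1/w$, we have $\sum_{v<T}\beta_vw\le b$. The total number of screening rounds is therefore Poisson with mean at most $2Jb$. Abort with an empty output if it exceeds $6Jb$, which has probability at most $e^{-u}$. The rest of the proof analyzes the run without this cap.

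Since $b\ge B+wu$, each shortening step takes $O(M^2Tb)$ rounds. The total budget is
$$
O(M^2KTb)=O\big(M^3t\,b\sqrt{\rho\lambda}\big)=O\big(M^3t(\sqrt{BB_0\lambda}+wu\lambda^{11})\big).
$$

*Fix a successful run.* Lemma 3 applies at every level, because $w\ge2^{\sqrt\lambda}\ge2\lambda$ gives $\beta_v\le b/w\le b_0$. All applications of Lemmas 2 and 3 succeed, and the cap is respected, except with probability $(K+10TJ+1)e^{-u}\le\lambda^6e^{-u}$. Fix such a run. From now on, expectations are over a test instance $x\sim\mathcal D$.

Since $b_0\ge wu\lambda^{10}$, we have $J\sqrt{\beta_vwu}\le\sqrt{\beta_vb_0}$ and $Ju\le b_0/(w\sqrt T)\le\sqrt{\beta_vb_0}$. Also $\sqrt{\beta_vb_0}=bq_v\sqrt{\rho/T}$. At each level $v<T$, Lemma 3 therefore gives
$$
\sum_jP(Q_j\setminus\Lambda_j)\le C\sqrt{\rho/T},\qquad q_v\sum_j\nu(\Lambda_j)\le C\sqrt{\rho T}.\tag{10}
$$

*Bound the weight created.* Let $I(x)$ be one plus the sum, over all promotions at $x$, of the weight after the promotion. A shortening step contributes at most $2\ell_v\cdot2q_v=4$ per level. Together with (10), this gives
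$$
\mathbb EI\le1+4KT+CT\sqrt{\rho T}\le CKT.\tag{11}
$$
A pair is screened at most once per level, and it first reaches each positive level by a promotion. The total weight ever screened at $x$ is thus at most $I(x)$.

Let $W_k$ be the unaccepted weight at $x$ at the start of epoch $k$, and let $I_k$ be that epoch's contribution to $I(x)$. An unaccepted pair that is not promoted during the epoch either has its weight halved or stays at level zero. So $W_1\le1$ and
$$
W_{k+1}\le W_k/2+1+I_k.
$$
Summing gives $\sum_kW_k\le2(K+I(x))$. Hence $x$ is overloaded in at most $2(K+I(x))/(MT)$ epochs.

*Follow the true pair.* Let $d(x)$ count the demotions of $(x,h^\star(x))$, including those at level zero. Let $e(x)$ count the screenings of this pair that fail to promote it. Both are zero if the pair is outside $\Omega$. A demotion requires an overload or a loss in Lemma 2. By (10) and (11),
$$
\mathbb Ed\le CK/M,\qquad\mathbb Ee\le C\sqrt{\rho T}\le CK/M.\tag{12}
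$$

Suppose the true pair lies in $\Omega$ and is never accepted. It is then promoted in $K-d(x)$ shortening steps. Consider the gap between its highest level so far and its current level. A demotion increases the gap by at most one, and a promotion that sets no new record decreases it by one. So at least $K-2d(x)$ epochs begin with a promotion to a new record.

At most $e(x)$ of these epochs contain a failed screening of the pair. In each of the others, the pair is pending before every batch, since each further promotion sets another record. It is chosen in fewer than $T$ batches, because it is never accepted. It is therefore left out of at least $MT$ batches. Its weight is at most $1/2$, so by maximality each of those batches screens weight at least $1/2$ at $x$. There can be at most $2I(x)/(MT)$ such epochs. We conclude that
$$
K\le2d(x)+e(x)+\frac{2I(x)}{MT}.
$$
By (11), (12) and Markov's inequality, this happens with probability at most $C/M$.

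*Truncate the lists.* At most $I(x)/q_T$ labels are accepted at $x$, and $q_T\ge2^{-t/2-1}$. By (11), the list is emptied with probability at most $CKT2^{-t/4}$. Since $t\ge\sqrt\lambda$, this is at most $1/M$ for large $\lambda$. ∎

### D.4 Proof of Proposition 5

*Short cascades.* We first record a form of the cascade used by Hanneke et al. (2026a) and ZYW. Take a region of width at most $2^t\le2R$, and an integer $1\le k\le t$. In step $j=1,\dots,k$, apply Lemma 2 to the current region alone, with
$$
w=2^{t-j+1},\quad\ell=\lceil w/4\rceil,\quad\kappa=4,\quad\eta=\tfrac1{64}\big(1/k+2^{-j/2}\big),\quad u=L+j+1.
$$
Each step leaves width at most $w/2$. The total loss is at most $1/16$, except with probability $e^{-L}/4$. The number of rounds is
$$
\sum_{j\le k}O\big(Bk+R2^{-j/2}(L+j)\big)=O(Bk^2+RL).
$$
If $\lambda$ is bounded by a constant, one cascade with $k=t=\lceil\lambda\rceil$ proves the proposition. So assume that $\lambda$ is large.

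*The schedule.* Start from $\mathcal X\times\mathcal Y$ and run a cascade with $t=\lceil\lambda\rceil$ and $k=\lceil\sqrt\lambda\rceil+1$. The width is now at most $2^{t_1}$, where $t_1\le\lambda-\sqrt\lambda$.

While $t_j\ge\sqrt\lambda$, apply Proposition 4 with $M_j=M_0j^2$ and $u=L+\lambda$, and set $t_{j+1}=\lceil3t_j/4\rceil\le4t_j/5$. There are $O(\log\lambda)$ applications, so $M_j\le\lambda$. For a large constant $M_0$, their losses sum to at most $1/8$. Their failure probabilities sum to at most $e^{-L}/2$. Since $\sum_jM_j^3t_j=O(\lambda)$, they use
$$
O\big(\sqrt{BB_0}\,\lambda^{3/2}+R2^{-\sqrt\lambda}(L+\lambda)\lambda^{12}\big)=O\big(\sqrt{BB_0}\,\lambda^{3/2}+RL\big)
$$
rounds.

A last cascade of fewer than $\sqrt\lambda$ steps reaches width one. Output the remaining label, or any label where the list is empty. The two cascades cost $O(B\lambda+RL)$, and (5) gives $B\lambda\le\sqrt{2BB_0}\,\lambda^{3/2}$. The total loss is at most $1/4$, except with probability $e^{-L}$. ∎

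## Appendix E. Proof of Confidence Saturation

We prove Proposition 6. Put $\gamma=1/100$ and $N=C_2m$. The target is never deleted, so $V$ stays nonempty.

*Negative answers lower a potential.* Let $\Phi(V)$ be the average of $\ln|V|_S|$ over the $n$-subsets $S$ of $[N]$. Lemma 10 gives $0\le\Phi(V)\le2n$.

Deleting the hypotheses with $h(x)=y$ multiplies $|V|_S|$ by $1-\pi^V_S(y\mid x)$. An update in round $t$ therefore lowers $\Phi$ by at least $k_t/(12R)$. For large $C_1$,
$$
\sum_{t\text{ with an update}}k_t\le24Rn\le\gamma m.\tag{13}
$$

*Few patterns are ambiguous on the pool.* Let $a^V_S(x)=1-\sum_y\pi^V_S(y\mid x)$, and let $a^V$ be its average over $S$.

Take a set $S'$ of $n+1$ pool indices. Write $W=V|_{S'}$ and $a_i=a^V_{S'\setminus\{i\}}(p_i)$. Then $a_i$ is the fraction of $i$-lines of $W$ that have at least two vectors. Hence $|W|\ge(1+a_i)|E_i|$, which gives $|W|-|E_i|\ge a_i|W|/2$. Lemma 9 with all thresholds equal to one now gives $\sum_ia_i\le2B_0$. Averaging over $S'$, every nonempty $V$ satisfies
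$$
\operatorname*{avg}_S\ \operatorname*{avg}_{i\notin S}\ a^V_S(p_i)\le\frac{2B_0}{n+1}\le\gamma.\tag{14}
$$

*Transfer the bound to the distribution.* Condition on all the $x_t$ and $Y_{t,k}$, which are independent of the pool. Encode a version space by the vector in $\mathbb N_0^m$ that has entry $k_t$ for each update made so far and zero elsewhere. By (13), the entries sum to at most $m$. Every version space that occurs thus belongs to a family of at most $4^m$ sets, and this family does not depend on the pool.

Fix a nonempty member $V$ and an index set $S$, and condition on $(p_i)_{i\in S}$. Hoeffding's inequality gives
$$
\mathbb E_xa^V_S(x)\le\operatorname*{avg}_{i\notin S}a^V_S(p_i)+\gamma,
$$
except with probability $e^{-2\gamma^2(N-n)}$. Since $n\le m$, there are at most $4^m(eC_2)^m$ pairs $(V,S)$. For large $C_2$, the union bound is at most $e^{-m}$. Outside this event, (14) shows that every version space of the run has $\mathbb E_xa^V(x)\le2\gamma$.

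*Count the mistakes.* Suppose $a^V(x)\le1/2$. For a uniform label $Y$,
$$
\sum_{k\ge1}\Pr\big[\pi^V(Y\mid x)\ge k/(12R)\big]=\mathbb E\lfloor12R\,\pi^V(Y\mid x)\rfloor\ge5.
$$
No index qualifies at such an $x$ with probability at most $e^{-5}<\gamma$. Given the pool and the earlier rounds, the probability that $k_t=0$ is therefore at most $2\mathbb E_xa^V(x)+\gamma$. Outside the event above, this is at most $5\gamma$ in every round.

Now apply Azuma's inequality twice, each time with deviation $\gamma m$ and failure probability $e^{-\gamma^2m/2}$. First, at most $6\gamma m$ rounds have $k_t=0$. By (13), there are then at most $7\gamma m$ mistakes. Second, the risks of the $m$ randomized rules sum to at most $8\gamma m$.

Wherever the vote is wrong, the true label has average probability at most $1/2$. The vote thus has error at most $16\gamma<1/4$. The total failure probability is at most $e^{-m}+2e^{-\gamma^2m/2}\le e^{-L}$. ∎

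## Appendix F. Proofs of the General Bound and Its Consequences

### F.1 Proof of Theorem 7

For $u\ge1$, put
$$
m_0(u)=\sqrt{BB_0}\,\lambda^{3/2}+R\min\{B_0,u\}+u.
$$
The cheaper of the learners in Propositions 5 and 6 reaches error $1/4$ in $O(m_0(u))$ rounds, except with probability $e^{-u}$. Call it the base learner.

*Halve the error.* Suppose $f$ has error at most $\eta\le1$. Playing $f$ gives fully labeled examples of the set $E=\{x:f(x)\ne h^\star(x)\}$. A Natarajan-shattered set is a witness with all multiplicities one, so the Natarajan dimension is at most $B_0$. By (E2) and (E3), $O((B_0\lambda+u)/\eta)$ rounds give a set $\hat E$ with $\mathcal D(E\triangle\hat E)\le\eta/8$, except with probability $e^{-u}$.

During the next $O(m_0(u)/\eta)$ rounds, pass the instances in $\hat E$ to the base learner and skip the others. The instances passed are i.i.d. from $\mathcal D(\cdot\mid\hat E)$. If the base learner finishes, replace $f$ on $\hat E$ by its output.

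If $\mathcal D(\hat E)<\eta/4$, the new error is at most $\eta/8+\eta/4$ whatever happens. Otherwise Chernoff's bound shows that the base learner finishes, except with probability $e^{-u}$. If it also succeeds, the new error is at most $\eta/8+\frac14\cdot\frac98\eta$. In both cases, $O(m_0(u)/\eta)$ rounds bring the error below $\eta/2$, except with probability $3e^{-u}$.

*Iterate.* Let $s=\lceil\log_2(1/\varepsilon)\rceil$, and start from any predictor. For $i=s,s-1,\dots,1$, apply the step with $\eta=2^{i-s}$ and $u=L+i+1$. The failure probabilities sum to less than $\delta$. Since $L\ge1$, we have $m_0(L+i+1)\le(i+2)m_0(L)$. The total number of rounds is
$$
O\Big(2^sm_0(L)\sum_{i\ge1}(i+2)2^{-i}\Big)=O(m_0(L)/\varepsilon).\qquad∎
$$

### F.2 Proof of Corollary 8

*Part 1.* Theorems 1 and 7, together with $R\le2B_0$, give
$$
cT^2a\le\varepsilon\,m_{\mathcal H_T}(\varepsilon,1/4)\le C\sqrt{BB_0}\,\lambda^{3/2}\le CT^2a.
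$$
Since $B\le3Ta$, $B_0\le8a$ and $\lambda=\Theta(T)$, this forces $B=\Theta(Ta)$ and $B_0=\Theta(a)$. All three expressions are therefore $\Theta(T^2a)$.

*Part 2.* The upper bound is Theorem 7 with $B_0\le B\le d$ and $R\le d+1$. For the lower bound, take the largest $T$ with $3T^24^T\le d$. Theorem 1 then gives $cd\log d/\varepsilon$. Next take the largest multiple $n$ of four with $2n-1\le d$. Equation (2) then gives $c\Psi/\varepsilon$. The supremum is at least the mean of these two bounds.

*Part 3.* Uniform guessing produces a positive pair $(x,y)$ within $\lceil R\ln8\rceil$ rounds, except with probability $1/8$. As in ZYW, restrict the class to the hypotheses with $h(x)=y$. If only one remains, output it. Otherwise apply Theorem 7 to the restricted class, on fresh rounds and with $\delta=1/8$. By (E4), this takes $O(A\log^{3/2}(A+1)/\varepsilon)$ rounds. ∎
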